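# Sample Optimal Parameter-Based Exploration for Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-based exploration draws a deterministic policy from a Gaussian prior and improves the mean of that prior. It needs no differentiability, but its known sample complexities grow with the number $d$ of parameters. We show that the right measure of difficulty is the number of bits in an action sequence. For **every** measurable policy class with $A$ actions and horizon $H$, and every convex constraint set, $O(H\log A/\epsilon^{3/2})$ trajectories suffice to find an $\epsilon$-approximate stationary prior, whatever $d$ is. We assume nothing about smoothness, gradient variance or importance weights. We also prove an information-theoretic lower bound $\tilde\Omega(H\log A/\epsilon^{3/2})$ for all learners that observe full trajectories. The rate is therefore optimal in $H$, $A$ and $\epsilon$ simultaneously. At nearly the same cost one can find a prior that is approximately optimal within a whole trust region.

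## 1 Introduction

Policy search can explore by perturbing actions or by perturbing parameters. The second approach, known as PGPE (Sehnke et al., 2010), draws $\theta\in\mathbb R^d$ from a prior with mean $\rho$ and runs the deterministic policy $\pi_\theta$ for one episode. The expected return $J(\rho)$ is smooth even if $\pi_\theta$ is a decision tree, a quantized network or a planner. This generality is usually thought to cost a factor polynomial in $d$ (Vemula et al., 2019).

Xu, Gao and Gu (2020) showed that recursive variance reduction finds a point with squared gradient mapping at most $\epsilon$, over a convex set, from $O(1/\epsilon^{3/2})$ trajectories. They stated the same rate for a parameter-based variant, SRVR-PG-PE. Their bound treats the size of the score, the gradient variance and the importance weight variance as constants. For a Gaussian prior the score is unbounded and has mean squared norm $d$, so the dimension is hidden in these constants. This leaves open what the sample complexity of parameter-based exploration depends on.

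**Table 1:** Trajectories needed to find an $\epsilon$-approximate stationary Gaussian prior.

| Algorithm | Complexity | Needs bounded weight variance |
|---|---|---|
| PGPE, standard analysis | $O(d/\epsilon^2)$ | no |
| SRVR-PG-PE (Xu et al., 2020) | $\mathrm{poly}(d)/\epsilon^{3/2}$ | yes |
| Trajectory reuse (Montenegro et al., 2025) | $\tilde O(\mathrm{poly}(d)/\epsilon)$ | yes |
| SRVR-PR (this paper) | $O(H\log A/\epsilon^{3/2})$ | no |
| Lower bound (this paper) | $\tilde\Omega(H\log A/\epsilon^{3/2})$ | |

We determine the worst-case answer up to logarithmic factors. The environment sees $\theta$ only through the actions taken. After an episode we may therefore replace $\theta$ by other parameters that would have acted identically, without any further interaction. Averaging over these replacements reduces the variance from order $d$ to order $H\log A$, both for the gradient and for its recursive correction. We call the resulting algorithm SRVR-PR, for posterior resampling.

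The lower bound shows that the *product* of $H\log A$ and $\epsilon^{-3/2}$ is necessary. It holds for linear policies, against learners that know the policy class, choose arbitrary actions and reuse data without limit. It also implies that methods using only parameters and returns, including SRVR-PG-PE, must pay for the dimension.

In addition, Appendix A shows that one batch of trajectories, of size independent of $d$, evaluates all priors in a trust region at once. This gives guarantees of local and global optimality.

### 1.1 Additional Related Work

The recursive estimator originates with Nguyen et al. (2017) and Fang et al. (2018). We use the importance-weighted, projected form of Xu et al. (2020). Montenegro et al. (2025) improve the exponent under a bounded divergence assumption and list the removal of $d$ as future work. Zeroth-order bounds with weak dimension dependence are known when the Hessian has small effective rank (Malladi et al., 2023; Yue et al., 2023). We assume no such structure.

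Posterior resampling is an instance of Rao–Blackwellization. Fujita and Maeda (2018) and Eisenach et al. (2019) apply this principle to action noise. Closest to our estimator, Nakashima and Kobayashi (2026) apply it to evolution strategies. We know of no earlier dimension-free complexity bound for such estimators. The fact that a short message carries little Fisher information about a Gaussian mean is known in distributed estimation (Barnes et al., 2020). Our complexity parameter is essentially the logarithm of the spanning capacity of Jia et al. (2023).

For lower bounds, Arjevani et al. (2023) establish the exponent $3/2$ for stochastic gradient oracles. Paczolay et al. (2026) transfer it to black-box policy feedback, and note that their result does not cover observed trajectories. Cesani et al. (2026) study statistical limits under gradient domination. Our construction borrows the idea of a chain from Carmon et al. (2020), and the use of a random function as an extractor from Trevisan and Vadhan (2000).

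**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $Z$ is a standard Gaussian vector. $\Phi$ and $\varphi$ are the standard normal distribution function and density. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

## 2 Backgrounds on Parameter-Based Exploration

**Markov Decision Process:** The state space is Borel, there are $A\ge2$ actions, and the transition kernel is unknown. A trajectory $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$ has return $\mathcal R(\tau)\in[0,1]$. A bounded discounted return takes this form after rescaling. A policy class is any measurable map $(\theta,s)\mapsto\pi_\theta(s)$ that the learner can evaluate. Let $f(\theta)$ be the expected return of $\pi_\theta$.

**Parameter-Based Gradient:** For $\rho$ in a nonempty closed convex set $\Theta\subseteq\mathbb R^d$, define
$$J(\rho)=\mathbb E f(\rho+Z).$$
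Any other fixed covariance can be absorbed into the policy class by a linear change of variables. A trajectory is *sampled at $\rho$* by drawing $\theta=\rho+Z$ and running $\pi_\theta$. Put
$$\omega_u(Z)=e^{\langle u,Z\rangle-\|u\|^2/2},\qquad \psi_u(Z)=Z-\omega_u(Z)(Z-u).$$
For such a trajectory, a change of measure gives
$$J(\rho+u)=\mathbb E[\mathcal R(\tau)\omega_u(Z)],\qquad \nabla J(\rho)=\mathbb E[\mathcal R(\tau)Z],\qquad \nabla J(\rho)-\nabla J(\rho+u)=\mathbb E[\mathcal R(\tau)\psi_u(Z)].\tag{2.1}$$
As in Xu et al. (2020), we measure stationarity by the gradient mapping
$$\mathcal G(\rho)=2\big(\mathcal P_\Theta(\rho+\tfrac12\nabla J(\rho))-\rho\big),$$
where $\mathcal P_\Theta$ is Euclidean projection. It equals $\nabla J(\rho)$ when $\Theta=\mathbb R^d$. The goal is $\mathbb E\|\mathcal G(\rho_{\rm out})\|^2\le\epsilon$.

## 3 The Proposed Algorithm

Define the *cell* of a trajectory by
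$$\mathcal C(\tau)=\{\theta:\ \pi_\theta(s_h)=a_h\text{ for all }h<H\}.$$
Given $\tau$, the parameter that generated it has law $N(\rho,\mathrm{Id})$ conditioned on $\mathcal C(\tau)$ (Lemma C.1). This law does not involve the transition kernel. Draw $K$ independent points $\rho+Z_1,\dots,\rho+Z_K$ from it and set
$$g(\tau|\rho)=\frac{\mathcal R(\tau)}K\sum_{j=1}^KZ_j,\qquad g_u(\tau|\rho)=\frac{\mathcal R(\tau)}K\sum_{j=1}^K\psi_u(Z_j).$$

> **Algorithm 1: Stochastic Recursive Variance Reduction with Posterior Resampling (SRVR-PR)**
>
> **Input:** number of epochs $S$, epoch length $m$, batch sizes $N$ and $B$, resampling size $K$, and $\rho_0\in\Theta$.
>
> **For** $t=0,\dots,Sm-1$:
> 1. If $m$ divides $t$, sample $N$ trajectories at $\rho_t$ and set $\tilde v_t=\frac1N\sum_i g(\tau_i|\rho_t)$.
> 2. Otherwise, sample $B$ trajectories at $\rho_t$ and set $\tilde v_t=v_{t-1}+\frac1B\sum_i g_{\rho_{t-1}-\rho_t}(\tau_i|\rho_t)$.
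> 3. Let $v_t$ be the projection of $\tilde v_t$ onto $\{v:\|v\|\le1/2\}$.
> 4. Set $\rho_{t+1}=\mathcal P_\Theta(\rho_t+v_t/2)$.
>
> **Return** $\rho_{\rm out}$, drawn uniformly from $\rho_0,\dots,\rho_{Sm-1}$.

Resampling costs computation but no trajectories. It can always be done exactly by rejection: draw from the prior until the policy reproduces the stored actions. Section 4.3 treats cases with faster samplers.

## 4 Main Theory

Our bounds depend on the policy class through a single number.

**Definition 4.1.** A *state tree* assigns a state to each action sequence of length less than $H$. Each policy traces one action sequence of length $H$ in such a tree. Let $\mathcal N$ be the largest number of sequences traced by the class in any one tree, and put $I=1+\log\mathcal N$.

For every policy class,
$$I\le1+H\log A.$$
The next proposition takes the place of the three assumptions of Xu et al. (2020).

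**Proposition 4.2.** Let $K\ge d/I$ and let $\tau$ be sampled at $\rho$. Then:

1. $\|\nabla J\|\le1/2$ and $\|\nabla^2J\|\le1$ everywhere.
2. $\mathbb E g(\tau|\rho)=\nabla J(\rho)$ and $\mathbb E\|g(\tau|\rho)\|^2\le3I$.
3. If $\|u\|\le1/2$, then $\mathbb E g_u(\tau|\rho)=\nabla J(\rho)-\nabla J(\rho+u)$ and $\mathbb E\|g_u(\tau|\rho)\|^2\le4I\|u\|^2$.

### 4.1 Convergence Rate and Sample Complexity of SRVR-PR

**Theorem 4.3.** If $K\ge d/I$ and $B\ge4Im$, then for every MDP and policy class,
$$\mathbb E\|\mathcal G(\rho_{\rm out})\|^2\le\frac{40}{Sm}+\frac{36I}{N}.$$

**Corollary 4.4.** For $\epsilon\in(0,1)$, take $m=\lceil\epsilon^{-1/2}\rceil$, $S=\lceil80\epsilon^{-1/2}\rceil$, $N=\lceil72I/\epsilon\rceil$, $B=\lceil4Im\rceil$ and $K=\lceil d/I\rceil$. Then $\mathbb E\|\mathcal G(\rho_{\rm out})\|^2\le\epsilon$, and the number of trajectories is
$$O(I/\epsilon^{3/2})=O(H\log A/\epsilon^{3/2}).$$

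**Remark 4.5.** Any upper bound on $I$ may be used in its place. Suppose the class can be learned online with at most $\mathfrak L$ mistakes. An action sequence in a tree is then determined by the positions and corrections of those mistakes. Hence $\mathcal N\le(HA+1)^{\mathfrak L}$, and the dependence on the horizon is logarithmic.

### 4.2 A Matching Lower Bound

A *learner* knows the policy class, $\Theta$ and the return function. It chooses actions by any randomized rule based on everything it has observed, and finally outputs $\hat\rho\in\Theta$. We also bound its local optimality gap
$$\Delta_R(\rho)=\max\{J(\rho')-J(\rho):\ \rho'\in\Theta,\ \|\rho'-\rho\|\le R\}.$$

**Theorem 4.6.** Let $L=\log(e+H\log A/\epsilon)$, and suppose $H\ge CL^2$ and $\epsilon\le c/L^4$. There exist a linear policy class $\pi_\theta(s)=\arg\max_a\langle\theta,\phi(s,a)\rangle$ of dimension $d=O(H\log A/\sqrt\epsilon)$ and a polytope $\Theta$ with the following property. For every learner using at most
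$$\frac{c\,H\log A}{\epsilon^{3/2}L^5}$$
trajectories, there is an MDP on which $\mathbb E\|\mathcal G(\hat\rho)\|^2>\epsilon$ and $\mathbb E\Delta_1(\hat\rho)>\sqrt\epsilon$.

In this range of parameters, the minimax complexity over policy classes and convex sets is therefore $\tilde\Theta(H\log A/\epsilon^{3/2})$.

Call a method *return-only* if it knows $\Theta$, chooses parameters $\theta$ adaptively, and uses nothing but the resulting returns.

**Corollary 4.7.** For the values of $d$ and $\epsilon$ in Theorem 4.6, there is a family of problems with horizon one and two actions on which every return-only method needs $\tilde\Omega(d/\epsilon)$ trajectories.

On these problems Algorithm 1 uses $O(\epsilon^{-3/2})$ trajectories, regardless of $d$.

### 4.3 Implication for Linear Policies

For linear policies with finitely many actions, $\mathcal C(\tau)$ is a polyhedral cone. Resampling is then a log-concave sampling problem, for which polynomial-time approximate samplers are known (Lovász and Vempala, 2007). For the real-valued linear policy considered by Xu et al. (2020), resampling is exact and explicit.

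**Corollary 4.8.** Let $\pi_\theta(s)=\langle\theta,\phi(s)\rangle\in\mathbb R$, and let $P_\tau$ project onto the span of $\phi(s_0),\dots,\phi(s_{H-1})$. Resample by $Z_j=P_\tau Z+(\mathrm{Id}-P_\tau)Z_j'$, with fresh standard Gaussians $Z'_j$. Then Theorem 4.3 holds with $I=1+H/2$, so $O(H/\epsilon^{3/2})$ trajectories suffice.

## 5 Conclusions

Up to logarithmic factors, parameter-based exploration over convex sets has worst-case sample complexity $H\log A/\epsilon^{3/2}$, for any number of parameters and any form of policy.

Two limitations remain. First, we count trajectories only: for a general class, rejection sampling may need $\mathcal N$ offline trials per sample in expectation. Second, the lower bound uses a polytope with exponentially many vertices, and we do not claim that the product bound is tight for $\Theta=\mathbb R^d$.

## A Extension to Local and Global Optimality

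Fix a radius $R\ge1$ and an accuracy $\alpha\in(0,1)$. For $\tau$ sampled at $\rho$, define
$$p(\tau)=\mathbb P(\rho+Z\in\mathcal C(\tau)),\qquad w_\tau(u)=\mathbb P(\rho+u+Z\in\mathcal C(\tau))/p(\tau),$$
where the probabilities are over a fresh $Z$. Neither quantity involves the environment. Given $n\ge2$ independent trajectories sampled at $\rho$, set
$$\hat J(u)=\frac1n\sum_{i=1}^n\mathcal R(\tau_i)\min\{w_{\tau_i}(u),W\},\qquad W=\exp\Big(\tfrac{R^2}2+R\sqrt{2\log(8/\alpha)}\Big).$$

**Theorem A.1.** For every MDP and policy class,
$$\mathbb E\sup_{\|u\|\le R}|\hat J(u)-J(\rho+u)|\le\frac\alpha8+CWR\sqrt{\frac In}\,\log n.$$

**Corollary A.2.** With $\tilde O(W^2R^2I/\alpha^3)$ trajectories one can find $\hat\rho\in\Theta$ with $\mathbb E\Delta_R(\hat\rho)\le\alpha$. If $\Theta$ lies within distance $R$ of $\rho_0$, then $\tilde O(W^2R^2I/\alpha^2)$ trajectories give $\mathbb EJ(\hat\rho)\ge\max_\Theta J-\alpha$.

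For fixed $R$ we have $W=\alpha^{-o(1)}$. The first bound thus matches Theorem 4.6, with $\epsilon=\alpha^2$, up to this factor and logarithms.

## B Proof of the Main Theory

### B.1 The Upper Bound

**Proof of Theorem 4.3.** Write $\tilde{\mathcal G}_t=2(\rho_{t+1}-\rho_t)$ and $e_t=v_t-\nabla J(\rho_t)$. Every step has length at most $1/4$, so Proposition 4.2(3) applies. Since $\|\nabla J\|\le1/2$, Line 3 cannot increase the error.

At the start of an epoch, $\mathbb E\|e_t\|^2\le3I/N$. At other times the correction is conditionally unbiased, so
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac IB\,\mathbb E\|\tilde{\mathcal G}_{t-1}\|^2.$$
Let $\bar e$ and $\bar g$ be the averages of $\mathbb E\|e_t\|^2$ and $\mathbb E\|\tilde{\mathcal G}_t\|^2$ over $t<Sm$. Unrolling within each epoch and using $B\ge4Im$ gives
$$\bar e\le3I/N+\bar g/4.\tag{B.1}$$

Optimality of the projection gives $\langle v_t,\tilde{\mathcal G}_t\rangle\ge\|\tilde{\mathcal G}_t\|^2$. By smoothness and Young's inequality,
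$$J(\rho_{t+1})-J(\rho_t)\ge\tfrac12\langle v_t-e_t,\tilde{\mathcal G}_t\rangle-\tfrac18\|\tilde{\mathcal G}_t\|^2\ge\tfrac18\|\tilde{\mathcal G}_t\|^2-\tfrac14\|e_t\|^2.$$
Since $J\in[0,1]$, summing yields $\bar g/8-\bar e/4\le1/(Sm)$. Together with (B.1), this gives
$$\bar g\le\frac{16}{Sm}+\frac{12I}N,\qquad\bar e\le\frac4{Sm}+\frac{6I}N.$$
Projection is nonexpansive, so $\|\mathcal G(\rho_t)-\tilde{\mathcal G}_t\|\le\|e_t\|$. Hence $\mathbb E\|\mathcal G(\rho_{\rm out})\|^2\le2\bar g+2\bar e$, which is the claim. ∎

**Proof of Corollary 4.4.** Each term in Theorem 4.3 is at most $\epsilon/2$. The algorithm samples at most $S(N+mB)=O(I/\epsilon^{3/2})$ trajectories. ∎

### B.2 The Lower Bound

The hard MDP is a chain of locks. Opening one lock gives access to noisy measurements of the next secret codeword. The next password is a hash of that codeword, so partial knowledge of the codeword is useless. The polytope ties each codeword to its hash, which makes local ascent open the locks in order.

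**Parameters.** Let $k$ be the largest odd integer not exceeding $\lfloor\log_2A\rfloor\lfloor H/2\rfloor$. For large $H$, we have $k=\Theta(H\log A)$ and $k\ge H/4$. For an integer $D\ge2$, set
$$T=2^D-1,\qquad\kappa=2^{-D-2},\qquad n_0=\Big\lfloor\frac k{400\kappa^2}\Big\rfloor,\qquad b=\big\lceil\log_2\big(8T(Tn_0+1)\big)\big\rceil,$$
$$M=2^b,\qquad r=\sqrt{8\log(4bD)},\qquad\Lambda=2\sqrt{1+br^2}.$$
Whenever $2^D\le\epsilon^{-1/2}$, we have $D,b=O(L)$. Hence $1280D(\Lambda+1)<C_1L^{5/3}$ for an absolute constant $C_1\ge1$. Choose
$$D=\Big\lfloor\log_2\frac1{C_1\sqrt\epsilon\,L^{5/3}}\Big\rfloor .$$
The hypothesis on $\epsilon$ gives $D\ge2$. The numbers $T,k,n_0,M$ are all $e^{O(L)}$, so the hypothesis $H\ge CL^2$ gives
$$Db\le H/2,\qquad Te^{-k/64}\le\tfrac14,\qquad 2e^{k/16}/M^2>\log(TM)+(k+1)n_0.\tag{B.2}$$

A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube, by Hoeffding's inequality. Greedy selection therefore gives a code $\mathcal W\subseteq\{\pm1\}^k$ with $|\mathcal W|\ge e^{k/8}$ and $\langle w,w'\rangle\le k/2$ for distinct codewords. A hash $\chi:\mathcal W\to\{\pm1\}^b$ will be fixed in Lemma B.2. The code and the hash are public.

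**The MDP.** The secrets are $w_1,\dots,w_T\in\mathcal W$, and the password of level $t$ is $\chi(w_t)$. An episode runs as follows.

1. Set $\ell=0$. For $j=D-1,\dots,0$, the environment asks for the password of level $t=\ell+2^j$. It announces whether the answer is correct, and if so it sets $\ell=t$.
2. If $\ell<T$, the agent submits a *probe* $x\in\{\pm1\}^k$ for level $\ell+1$.
3. The episode ends in a state of return 1 with probability
$$\tfrac14+\kappa\big(2\ell+\mathbf 1\{\ell<T,\ \langle w_{\ell+1},x\rangle>0\}\big)\in[\tfrac14,\tfrac34],$$
and otherwise in a state of return 0.

The state records the history of the episode. Each action transmits up to $\lfloor\log_2A\rfloor$ bits. By (B.2) the episode fits in $H$ steps, and we pad it with idle steps.

Step 1 is a binary search, with the following properties:

- Each level is asked at most once.
- A correct answer at level $t$ forces the final $\ell$ to be at least $t$. A wrong answer forces $\ell\le t-1$.
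- At the end, level $\ell$ was answered correctly if $\ell\ge1$, and level $\ell+1$ was answered wrongly if $\ell<T$.

**The policy class and the constraint.** A parameter has one block $(y_t,z_t)\in\mathbb R^k\times\mathbb R^b$ per level, so $d=T(k+b)$. The policy answers with $\mathrm{sign}(z_t)$ and probes with $\mathrm{sign}(y_t)$. Reporting the signs of the coordinates named by the state is a linear argmax policy. Let
$$\Theta=\mathcal K^T,\qquad\mathcal K=\mathrm{conv}\big\{\big(w/\sqrt k,\ r\chi(w)\big):w\in\mathcal W\big\}.$$
The diameter of $\mathcal K$ is at most $\Lambda$. Neither the policy class nor $\Theta$ depends on the secrets.

**Lemma B.1.** Let $\rho=(y_t,z_t)_{t\le T}\in\Theta$ satisfy $\mathrm{sign}(z_T)\ne\chi(w_T)$. There is a vector $v$ with $\rho+v\in\Theta$ and $\|v\|\le\Lambda$ such that
$$J(\rho+sv)-J(\rho)\ge\frac{s\kappa}{160D}\qquad\text{for all }s\in[0,1].$$

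**Lemma B.2.** There is a hash $\chi$ with the following property. If the secrets are independent and uniform, then any learner using at most $Tn_0$ episodes guesses $\chi(w_T)$ with probability at most $1/2$.

**Proof of Theorem 4.6.** We have $Tn_0\ge ck8^D\ge c'H\log A/(\epsilon^{3/2}L^5)$. Consider a learner using at most $Tn_0$ episodes, and regard $\mathrm{sign}(\hat z_T)$ as its guess. By Lemma B.2 and averaging, there are fixed secrets for which the guess is wrong with probability at least $1/2$. On this event, take $v$ from Lemma B.1.

Setting $s=1/\Lambda$ gives $\Delta_1(\hat\rho)\ge\kappa/(160D\Lambda)$. Letting $s\to0$ gives $\langle\nabla J(\hat\rho),v\rangle\ge\kappa/(160D)$. At $\hat\rho$, optimality of the projection implies $\langle\nabla J-\mathcal G,\ v-\mathcal G/2\rangle\le0$, and therefore
$$\langle\nabla J,v\rangle\le\|\mathcal G\|\big(\|v\|+\tfrac12\|\nabla J\|\big)\le(\Lambda+1)\|\mathcal G\|.$$
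So with probability at least $1/2$, both $\|\mathcal G(\hat\rho)\|$ and $\Delta_1(\hat\rho)$ are at least
$$\frac{2^{-D}}{640D(\Lambda+1)}>2\sqrt\epsilon .$$
Taking expectations completes the proof. ∎

**Proof of Corollary 4.7.** Let $f$ be the expected return in one of the MDPs above. Build a one-step problem with $s$ uniform on $[0,1]$, policy $\pi_\theta(s)=\mathbf 1\{s\le f(\theta)\}$, and return equal to the action. In both problems the return of $\theta$ is Bernoulli with mean $f(\theta)$. A return-only method therefore behaves identically in the two, and needs more than $Tn_0=\tilde\Omega(d/\epsilon)$ episodes. ∎

### B.3 The Extension

**Lemma B.3.** Fix $\tau_1,\dots,\tau_n$ with $p(\tau_i)>0$. Put $\bar I=1+\frac1n\sum_i\log(1/p(\tau_i))$ and $\|a\|_n^2=\frac1n\sum_ia_i^2$. Let $\mathcal M(\beta)$ be the $\beta$-packing number, in $\|\cdot\|_n$, of the vectors
$$a(u)=\big(\min\{w_{\tau_i}(u),W\}\big)_{i\le n},\qquad\|u\|\le R.$$
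Then $\mathcal M(\beta)\le4\exp(32W^2R^2\bar I/\beta^2)$ for $0<\beta\le W$.

**Proof of Theorem A.1.** Lemma C.1(1) gives $w_\tau(u)=\mathbb E[\omega_u(Z)\mid\tau]$. Hence $J(\rho+u)=\mathbb E[\mathcal R(\tau)w_\tau(u)]$ by (2.1). By Jensen's inequality, the bias from truncation is at most
$$\mathbb E(\omega_u-W)_+\le\mathbb E[\omega_u\mathbf 1\{\omega_u>W\}]=\mathbb P\big(N(\|u\|^2/2,\|u\|^2)>\log W\big)\le\alpha/8.$$

Multiplying by $\mathcal R(\tau_i)\in[0,1]$ does not increase distances. Symmetrization and Dudley's entropy bound for $[0,W]$-valued classes (Wainwright, 2019, Chapters 4 and 5) give
$$\mathbb E\sup_{\|u\|\le R}|\hat J(u)-\mathbb E\hat J(u)|\le\frac C{\sqrt n}\,\mathbb E\Big[W+\int_{W/\sqrt n}^W\sqrt{\log(2\mathcal M(\beta))}\,d\beta\Big].$$
By Lemma B.3, this is $O(WR\,\mathbb E\sqrt{\bar I}\,\log n/\sqrt n)$. Finally, $\mathbb E\sqrt{\bar I}\le\sqrt I$ by Lemma C.1(2). ∎

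**Proof of Corollary A.2.** Choose $n=\tilde O(W^2R^2I/\alpha^2)$ so that the bound in Theorem A.1 is at most $\alpha/4$. In each round, sample $n$ fresh trajectories at $\rho_t$ and move to a maximizer of $\hat J$ among feasible points within distance $R$. Then
$$\mathbb E[J(\rho_{t+1})-J(\rho_t)]\ge\mathbb E\Delta_R(\rho_t)-\alpha/2.$$
For the first claim, sum over $\lceil2/\alpha\rceil$ rounds and output the starting point of a uniformly chosen round. For the second, output $\rho_1$. ∎

## C Proof of Technical Lemmas

**Lemma C.1.** Let $\tau$ be sampled at $\rho$ using $\theta=\rho+Z$.

1. Given $\tau$, the law of $\theta$ is $N(\rho,\mathrm{Id})$ conditioned on $\mathcal C(\tau)$.
2. $\mathbb E[1/p(\tau)]\le\mathcal N$ and $\mathbb E\log(1/p(\tau))\le\log\mathcal N$.
3. $\mathbb E\|\mathbb E[Z\mid\tau]\|^2\le2\log\mathcal N$.
4. Fix a unit vector $e$ and write $Z=Xe+Z_\perp$ with $Z_\perp\perp e$. For any function $a$ with $\mathbb Ea(X)^2<\infty$,
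$$\mathbb E\|\mathbb E[a(X)Z_\perp\mid\tau]\|^2\le2\log\mathcal N\cdot\mathbb Ea(X)^2.$$

**Proof.** Generate the initial state and all transitions from a random seed $\xi$ independent of $\theta$. Fixing $\xi$ fixes a state tree, so at most $\mathcal N$ trajectories are possible. By induction on the time step, a possible trajectory occurs exactly when $\theta$ lies in its cell. These cells therefore partition $\mathbb R^d$.

Given $(\xi,\tau)$, the law of $\theta$ is the prior conditioned on $\mathcal C(\tau)$. This does not depend on $\xi$, which proves (1). Summing over the cells gives $\mathbb E[1/p(\tau)\mid\xi]\le\mathcal N$, and Jensen's inequality completes (2).

Suppose a set $E$ has standard Gaussian measure $p>0$ and conditional mean $\mu$. Then
$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,Z\rangle}\mid Z\in E]\le e^{\|\mu\|^2/2}/p,$$
so $\|\mu\|^2\le2\log(1/p)$. For a partition into at most $\mathcal N$ sets, with masses $p_i$ and conditional means $\mu_i$, it follows that
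$$\sum_ip_i\|\mu_i\|^2\le2\sum_ip_i\log(1/p_i)\le2\log\mathcal N.\tag{C.1}$$
Applying (C.1) given $\xi$, and then Jensen's inequality, proves (3).

Given $(\xi,X)$, the vector $Z_\perp$ is standard Gaussian on $e^\perp$, and $\tau$ partitions this space into at most $\mathcal N$ sets. By Jensen's inequality and (C.1), the left side of (4) is at most
$$\mathbb E\big[a(X)^2\,\|\mathbb E[Z_\perp\mid\tau,\xi,X]\|^2\big]\le2\log\mathcal N\cdot\mathbb Ea(X)^2.\qquad∎$$

**Proof of Proposition 4.2.** (1) For a unit vector $e$ and $X=\langle Z,e\rangle$,
$$\langle\nabla J,e\rangle=\mathbb E[(f(\rho+Z)-\tfrac12)X],\qquad e^\top\nabla^2J\,e=\mathbb E[(f(\rho+Z)-\tfrac12)(X^2-1)].$$
By Cauchy–Schwarz, these have absolute value at most $1/2$ and $\sqrt2/2$.

(2) By Lemma C.1(1), each pair $(Z_j,\tau)$ has the law of $(Z,\tau)$. Both estimators are therefore unbiased by (2.1). For any square-integrable vector function $F$, conditional independence gives
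$$\mathbb E\Big\|\frac{\mathcal R(\tau)}K\sum_jF(Z_j)\Big\|^2\le\mathbb E\|\mathbb E[F(Z)\mid\tau]\|^2+\frac{\mathbb E\|F(Z)\|^2}K.\tag{C.2}$$
For $F(Z)=Z$, the right side is at most $2\log\mathcal N+d/K\le3I-2$.

(3) The case $u=0$ is trivial. Otherwise let $u=se$ with $s=\|u\|\le1/2$. The weight $\omega=e^{sX-s^2/2}$ depends only on $X$, and
$$\psi_u(Z)=(1-\omega)Z_\perp+\big(X-\omega(X-s)\big)e.$$
Gaussian integration and the inequality $e^x\le1/(1-x)$ give
$$\mathbb E(1-\omega)^2=e^{s^2}-1\le\tfrac43s^2,\qquad\mathbb E\big(X-\omega(X-s)\big)^2=(1+s^2)e^{s^2}-1\le\tfrac83s^2.$$
By (C.2) and Lemma C.1(4), the component of $g_u$ orthogonal to $e$ has second moment at most $\frac43(3I-2)s^2$. By Jensen's inequality, the component along $e$ has second moment at most $\frac83s^2$. The two bounds sum to $4Is^2$. ∎

**Proof of Lemma B.1.** Under the prior, the answer for level $t$ is correct with probability
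$$q_t=\prod_{j\le b}\Phi\big(\chi(w_t)_j\,z_{t,j}\big).$$
The probe for level $t$ succeeds with probability $c_t=\mathbb P(\langle w_t,\mathrm{sign}(y_t+Z)\rangle>0)$. These events involve disjoint coordinates and are independent. With $c_{T+1}=0$,
$$J(\rho)=\tfrac14+\kappa\,\mathbb E[2\ell+c_{\ell+1}].$$
This expression is affine in each of $q_t$ and $c_t$. Its slope in $c_t$ is $\kappa\,\mathbb P(\ell=t-1)$. Its slope in $q_t$ is at least $\kappa\,\mathbb P(t\text{ is asked})$, because $2\ell+c_{\ell+1}$ is at least $2t$ after a correct answer and at most $2t-1$ after a wrong one.

For a level $t$ chosen below, let $v$ move block $t$ to its *true vertex* $(w_t/\sqrt k,r\chi(w_t))$ and leave the other blocks fixed. Write $q(s)$ and $c(s)$ for $q_t$ and $c_t$ at $\rho+sv$. Every product $\chi(w_t)_jz_{t,j}$ and $w_{t,j}y_{t,j}$ is nondecreasing in $s$, and hence so are $q$ and $c$. Changing $c$ first and then $q$ gives
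$$J(\rho+sv)-J(\rho)\ge\kappa\,\mathbb P(\ell=t-1)\,[c(s)-c(0)]+\kappa\,\mathbb P(t\text{ is asked})\,[q(s)-q(0)],\tag{C.3}$$
with both probabilities computed at $\rho$.

If block $t$ is a convex combination with weight at least $3/4$ on its true vertex, then $\chi(w_t)_jz_{t,j}\ge r/2$ for all $j$. In that case
$$q_t\ge1-be^{-r^2/8}=1-\frac1{4D}.\tag{C.4}$$

Call level $t$ *settled* if $\min\{q_t,1-q_t\}\le1/(2D)$. Follow the binary search, taking the likelier outcome at each settled level, until it reaches an unsettled level or ends. The path followed has probability at least $1/2$.

*Case 1: the path reaches an unsettled level $t$.* Put $q=q(0)\in(\frac1{2D},1-\frac1{2D})$. By (C.4), $q(1)\ge1-\frac1{4D}$. Since $\Phi$ is log-concave, $q(s)\ge q\,(q(1)/q)^s$. Thus
$$q(s)-q\ge sq\log\frac{q(1)}q\ge sq\,(q(1)-q)\ge\frac s{8D}.$$
The last step follows by checking the concave function $q\mapsto q(1-\frac1{4D}-q)$ at the two endpoints. By (C.3), the gain is at least $s\kappa/(16D)$.

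*Case 2: the path ends at $\ell=\ell_0$.* The hypothesis gives $q_T\le1/2$, so $\ell_0<T$. Take $t=\ell_0+1$. Then $\mathbb P(\ell=t-1)\ge1/2$ and $q_t\le1/(2D)$. By (C.4), block $t$ has weight less than $3/4$ on its true vertex. The separation of the code then gives
$$\sum_j\big(1/\sqrt k-w_{t,j}y_{t,j}\big)\ge\sqrt k/8,\tag{C.5}$$
and every summand is nonnegative.

At any point of the segment, $c$ is the probability that a majority of $k$ independent votes is positive. Vote $j$ is positive with probability $p_j=\Phi(w_{t,j}y_{t,j})$, and $|2p_j-1|\le1/\sqrt k$. The derivative of $c$ in $w_{t,j}y_{t,j}$ is $\varphi(y_{t,j})$ times the probability that the other votes tie. Pairing each tied outcome with its negation and applying the AM–GM inequality, the tie probability is at least
$$\binom{k-1}{(k-1)/2}\prod_{i\ne j}\sqrt{p_i(1-p_i)}\ge\frac{(1-1/k)^{(k-1)/2}}{\sqrt{2k}}\ge\frac{e^{-1/2}}{\sqrt{2k}}.$$
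The summands in (C.5) are the velocities of the products $w_{t,j}y_{t,j}$. Hence $c'(s)\ge\varphi(1)e^{-1/2}/(8\sqrt2)>1/80$. By (C.3), the gain is at least $s\kappa/160$. ∎

**Proof of Lemma B.2.** *Choice of the hash.* A probe $x$ for level $t$ yields a Bernoulli return with mean $\mu_t+\kappa\mathbf 1\{\langle w_t,x\rangle>0\}$, where $\mu_t=\frac14+2\kappa(t-1)$. For a sequence $o=(x_i,Y_i)_{i\le n_0}$ of probes and returns, define the likelihood ratio
$$\lambda_{t,o}(w)=\prod_{i\le n_0}\frac{\mathrm{Ber}\big(Y_i;\ \mu_t+\kappa\mathbf 1\{\langle w,x_i\rangle>0\}\big)}{\mathrm{Ber}(Y_i;\ \mu_t)}.$$
Put $U=e^{k/32}$, and let $\mathrm{avg}_w$ denote the average over $\mathcal W$. We claim that some $\chi$ satisfies
$$\mathrm{avg}_w\big[\min\{\lambda_{t,o}(w),U\}\,\mathbf 1\{\chi(w)=a\}\big]\le\frac{\mathrm{avg}_w\lambda_{t,o}(w)+1}M\tag{C.6}$$
for all $t$, all $o$ and all $a\in\{\pm1\}^b$.

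To see this, choose the values of $\chi$ independently and uniformly. By Hoeffding's inequality, each instance of (C.6) fails with probability at most
$$\exp\big(-2|\mathcal W|/(MU)^2\big)\le\exp\big(-2e^{k/16}/M^2\big).$$
There are $TM2^{(k+1)n_0}$ instances, so (B.2) proves the claim. Fix such a $\chi$. It does not depend on the learner.

*One level.* Count the final guess as an answer for level $T$. Let $E_t$ be the event that a correct answer for level $t$ is given at a time when at most $n_0$ probes for level $t$ have been made.

Condition on the other secrets, the learner's random seed, and the randomness of all returns not produced by probes for level $t$. Consider a modified run in which every answer for level $t$ is declared wrong, and which halts before probe number $n_0+1$ for that level. Pad it with dummy probes so that it makes exactly $n_0$.

The two runs agree until the first correct answer for level $t$ or until the modified run halts. Thus $E_t$ implies that $\chi(w_t)$ is on the list of level-$t$ answers of the modified run. This list has at most $Tn_0+1$ entries. It is a function $\mathcal A(o)$ of the probe sequence alone.

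Let $Q$ be the law of $o$ when the returns are independent $\mathrm{Ber}(\mu_t)$ variables. Under $Q$, each factor of $\lambda_{t,o}(w)$ has conditional mean 1 and conditional second moment at most $1+16\kappa^2/3$. Therefore
$$\mathbb E_Q\lambda_{t,o}(w)=1,\qquad\mathbb E_Q\lambda_{t,o}(w)^2\le e^{16\kappa^2n_0/3}\le e^{k/64}.$$
Using $\lambda\le\min\{\lambda,U\}+\lambda^2/U$ and (C.6),
$$\mathbb P(E_t)\le\mathbb E_Q\,\mathrm{avg}_w\big[\lambda_{t,o}(w)\mathbf 1\{\chi(w)\in\mathcal A(o)\}\big]\le\frac{2(Tn_0+1)}M+e^{-k/64}\le\frac1{2T}.$$

*All levels.* With probability at least $1/2$, none of the events $E_t$ occurs. Suppose that this happens and that the final guess is correct. Then level $T$ received more than $n_0$ probes. A probe for a level $t\ge2$ requires a correct answer for level $t-1$. By downward induction, every level received more than $n_0$ probes. Each episode contains at most one probe, so more than $Tn_0$ episodes were played, a contradiction. ∎

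**Proof of Lemma B.3.** We adapt the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). We use the following form of the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014, Chapter 5). If $F\ge0$, $\mathbb EF(Z)=1$ and $F_\delta(x)=\mathbb EF(\sqrt\delta\,x+\sqrt{1-\delta}\,Z)$, then
$$\mathbb E[F_\delta(Z)\log F_\delta(Z)]\le\delta\,\mathbb E[F(Z)\log F(Z)].\tag{C.7}$$

Set $\delta=\beta^2/(32W^2\bar I)<1$, and define
$$\tilde w_i(x)=\frac{\mathbb P(\rho+x+\sqrt{1-\delta}\,Z\in\mathcal C(\tau_i))}{p(\tau_i)},\qquad\tilde a_i(x)=\min\{\tilde w_i(x),W\}.$$
Fix $i$ and $u$, and write $p=p(\tau_i)$ and $w=w_{\tau_i}(u)$. For $x\sim N(u,\delta\,\mathrm{Id})$, put $V=\tilde w_i(x)/w$, so that $\mathbb EV=1$.

Apply (C.7) to $F(z)=\mathbf 1\{\rho+u+z\in\mathcal C(\tau_i)\}/(pw)$. Since squared Hellinger distance is at most relative entropy,
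$$\mathbb E(\sqrt V-1)^2\le\mathbb E[V\log V]\le\delta\log\frac1{pw}.$$
If $w\le W$, then $|\tilde a_i(x)-a_i(u)|\le2\sqrt{Ww}\,|\sqrt V-1|$. If $w>W$, the same difference is at most $W(1-V)_+\le2W|\sqrt V-1|$. Since $w\log(1/w)\le1\le W$, both cases give
$$\mathbb E|\tilde a_i(x)-a_i(u)|^2\le4W^2\delta\,\big(1+\log(1/p)\big).$$
Averaging over $i$ gives $\mathbb E\|\tilde a(x)-a(u)\|_n^2\le\beta^2/8$.

By Markov's inequality, the set $S_u=\{x:\|\tilde a(x)-a(u)\|_n\le\beta/2\}$ has measure at least $1/2$ under $N(u,\delta\,\mathrm{Id})$. The density of this law relative to $N(0,\delta\,\mathrm{Id})$ has second moment $e^{\|u\|^2/\delta}$. By Cauchy–Schwarz, $S_u$ has measure at least $\frac14e^{-R^2/\delta}$ under $N(0,\delta\,\mathrm{Id})$.

If the vectors $a(u)$ are pairwise more than $\beta$ apart, the corresponding sets $S_u$ are disjoint. Hence there are at most $4e^{R^2/\delta}$ of them. ∎

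## D Proof of Theoretical Results for Linear Policies

**Proof of Corollary 4.8.** Condition on the seed $\xi$ of the environment. The action at step $h$ reveals $\langle Z,\phi(s_h)\rangle$, and $s_h$ is determined by the earlier actions. By Gram–Schmidt, each step reveals at most one new coordinate of $Z$, along a unit vector that is determined by the past and orthogonal to those already used.

By induction, the unrevealed part of $Z$ remains standard Gaussian on the orthogonal complement, and each new coordinate is standard normal given the past. The stated rule therefore samples the posterior exactly, and
$$\mathbb E\|\mathbb E[Z\mid\tau,\xi]\|^2\le H.$$
The same argument applies to $Z_\perp$ given $(\xi,X)$. Parts (3) and (4) of Lemma C.1 thus hold with $H$ in place of $2\log\mathcal N$. The proofs of Proposition 4.2 and Theorem 4.3 then apply with $I=1+H/2$. ∎
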